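# Guessing the labels: a short proof of the lower bound for PAC learning halfspaces against the uniform distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Long's theorem that PAC learning homogeneous halfspaces against the uniform distribution on the unit sphere in $\mathbf{R}^d$ takes

$$\Omega\left(\frac{d}{\epsilon}+\frac{1}{\epsilon}\log\frac{1}{\delta}\right)$$

examples. The proof needs no growth function bound, no packing, and no estimate of the area of a spherical cap.

## 1 Introduction

A learner in Valiant's PAC model [Val84] sees $m$ independent random points, labeled by an unknown target function from a known class. With probability at least $1-\delta$, it must return a hypothesis whose chance of mislabeling a fresh point is below $\epsilon$. The least $m$ for which this is possible is the sample complexity.

For homogeneous halfspaces in $\mathbf{R}^d$, the results of Ehrenfeucht, Haussler, Kearns and Valiant [EHKV89] give a lower bound of

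$$\Omega\left(\frac{d}{\epsilon}+\frac{1}{\epsilon}\log\frac{1}{\delta}\right) \tag{1}$$

when an adversary chooses the distribution of the points. Long [Lon95] showed that (1) holds for the uniform distribution on the sphere, and Balcan and Long [BL13] extended it to log-concave distributions. This note gives a simpler proof of Long's theorem.

The difficulty lies in the $d/\epsilon$ term. Building on Benedek and Itai [BI91], Long constructs a large set of well-separated halfspaces. He compares its size with the number of ways halfspaces can label $m\ge d$ points, which by Cover's theorem [Cov65] and an estimate of a binomial sum is at most

$$2\left(\frac{em}{d-1}\right)^{d-1}. \tag{2}$$

We do not count labelings. We draw the target's normal vector from within distance $O(\epsilon)$ of $(1,0,\ldots,0)$, and run the learner on labels that we *guess*, by flipping for each example a coin biased according to its first coordinate. The guesses are independent of the target, so the learner succeeds with probability $e^{-\Omega(d)}$. But only examples near the equator are hard to guess, so all $m$ guesses are right with probability $e^{-O(\epsilon m)}$, and in that case the learner has received the true sample. Comparing the two probabilities gives $\epsilon m=\Omega(d)$.

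The closest earlier work, and the simplest earlier proof we know, is that of Hsu and Mazumdar [HM24, Theorem 2]. They shorten Long's construction by lifting a packing of a $(d-1)$-dimensional ball to the sphere, and then apply (2). In a related model, Pan, Xia and Chan [PXC26, Corollary 9] multiply the number of labelings by a bound on the area of a cap. Both arguments rest on the counting theorem. Here, that theorem and the binomial estimate are replaced by two one-line Gaussian expectations, and the dimension enters only through the fact that volume in $\mathbf{R}^{d-1}$ scales as the $(d-1)$st power of length. The price is a worse constant.

Our comparison of probabilities is a form of the continuum Fano inequality [DW13, CGZ16], although we prove it directly. Hsu and Mazumdar use Fano's method, with a prior on a small cap, for *noisy* labels [HM24, Theorem 1]. They observe that the divergence between two targets blows up as the noise vanishes, and report that they could not obtain the optimal bound by this method in the low-noise regime. Our proof avoids the obstacle by comparing every noiseless target with a single noisy guesser.

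## 2 Definitions

We write labels as $\pm1$. For $w\in\mathbf{R}^d$, let $f_w(x)=1$ if $w\cdot x\ge0$, and $f_w(x)=-1$ otherwise. As in [Lon95],

- $\mathrm{HALF}_d$ is the class of all the functions $f_w$, and
- $\mathrm{UBALL}_d$ is the uniform distribution on the unit sphere in $\mathbf{R}^d$.

Let $\rho(f,g)$ be the probability under $\mathrm{UBALL}_d$ that $f(x)\ne g(x)$. It satisfies the triangle inequality. Call $h$ *accurate* for $f$ if $\rho(h,f)<\epsilon$.

A *learner* maps labeled samples to $\pm1$-valued functions, which need not be halfspaces. As usual, learners and their hypotheses are measurable. The sample complexity $m(\mathrm{HALF}_d,\mathrm{UBALL}_d,\epsilon,\delta)$ is the least $m$ for which some learner has the following property: for every $f\in\mathrm{HALF}_d$, given $m$ independent points from $\mathrm{UBALL}_d$ labeled by $f$, its output is accurate for $f$ with probability at least $1-\delta$.

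If unit vectors $v$ and $w$ form an angle $\theta$, then

$$\rho(f_v,f_w)=\theta/\pi\ \ge\ \|v-w\|/\pi. \tag{3}$$

Indeed, the projection of $x$ onto a plane containing $v$ and $w$ has a uniformly distributed direction, and the two halfspaces disagree on two arcs of directions, each of length $\theta$. The inequality holds because a chord is no longer than its arc.

## 3 The lower bound

We prove (1) in the following explicit form.

**Theorem 1** *For all $d\ge2$, $0<\epsilon\le1/8$ and $0<\delta\le1/2$,*

$$m(\mathrm{HALF}_d,\mathrm{UBALL}_d,\epsilon,\delta)\ \ge\ \frac{1}{400}\left(\frac d\epsilon+\frac1\epsilon\ln\frac1\delta\right).$$

For comparison, the proof of the $d/\epsilon$ term in [Lon95] requires $d\ge2$, $\delta\le1/2$ and, for large $d$, $\epsilon\le1/(4\pi)$.

Throughout, fix $d$, $\epsilon$ and $\delta$ as in the theorem, and a learner $A$ that has the required property with $m$ examples.

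### 3.1 The $d/\epsilon$ term

Let $r=8\epsilon\le1$. Draw $u$ uniformly from the solid ball of radius $r$ about the origin in $\mathbf{R}^{d-1}$, and let the target be $f_w$, where $w$ is the unit vector

$$w=\left(\sqrt{1-\|u\|^2},\ u\right). \tag{4}$$

A hypothesis chosen in ignorance of this target is rarely accurate.

**Lemma 2** *Any fixed hypothesis $h$ is accurate for $f_w$ with probability at most $(\pi/4)^{d-1}$.*

**Proof:** Suppose $h$ is accurate for both $f_w$ and $f_{w'}$, arising from $u$ and $u'$. By (3) and the triangle inequality, $\|u-u'\|\le\|w-w'\|<2\pi\epsilon$. So all the $u$ for which $h$ is accurate lie in one ball of radius $2\pi\epsilon=(\pi/4)r$. Its volume is $(\pi/4)^{d-1}$ times that of a ball of radius $r$. □

We generate each example as $x=z/\|z\|$, where $z$ is a standard Gaussian vector in $\mathbf{R}^d$. Then $x$ has distribution $\mathrm{UBALL}_d$, and $f_w(x)=f_w(z)$. If the first coordinate of $z$ is $t$, we guess the label $y\in\{-1,1\}$ with probability

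$$q(y\mid t)=\frac{1}{1+e^{-yt/r}}.$$

These two probabilities sum to one. The next lemma shows that such guesses are good.

**Lemma 3** *Fix $w$ of the form (4) with $\|u\|\le r$. Let $z$ be a standard Gaussian vector with first coordinate $t$, and let $y=f_w(z)$. Then*

$$\mathbf{E}\ln\frac{1}{q(y\mid t)}\le\frac{3r}{2}.$$

**Proof:** For every real $s$ we have $\ln(1+e^{-s})=(|s|-s)/2+\ln(1+e^{-|s|})$. Taking $s=yt/r$ and using $\ln(1+a)\le a$ gives

$$\ln\frac1{q(y\mid t)}\ \le\ \frac{|t|-yt}{2r}+e^{-|t|/r}.$$

The density of $t$ is at most $1/2$, so $\mathbf{E}\,e^{-|t|/r}\le r$.

The centered Gaussian $t-w_1(w\cdot z)$ is uncorrelated with $w\cdot z$, and hence independent of $y$. So $\mathbf{E}(yt)=w_1\mathbf{E}|w\cdot z|=w_1\mathbf{E}|t|$. Since $\mathbf{E}|t|\le1$ and $0\le w_1\le1$,

$$\mathbf{E}(|t|-yt)=(1-w_1)\,\mathbf{E}|t|\ \le\ 1-w_1^2\ \le\ r^2 .$$

The two terms therefore contribute at most $r/2+r$. □

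Now we run the learner on the guesses.

**Lemma 4** $\ (\pi/4)^{d-1}\ \ge\ \frac12\,e^{-24\epsilon m}$.

**Proof:** Draw $w$ as in (4). Independently of $w$, draw standard Gaussian vectors $z_1,\ldots,z_m$ with first coordinates $t_1,\ldots,t_m$, and guess a label for each using independent coins. Let $h$ be the output of $A$ on the points $z_i/\|z_i\|$ with the guessed labels. Since $h$ is independent of $w$, Lemma 2 gives

$$\mathbf{Pr}(h\text{ is accurate for }f_w)\le(\pi/4)^{d-1}.$$

Let $S$ be the event that the output of $A$ on the same points with their *true* labels is accurate for $f_w$. This event is determined by $w,z_1,\ldots,z_m$, and $\mathbf{Pr}(S)\ge1/2$. Given $w,z_1,\ldots,z_m$, all the guesses are right with probability $e^{-L}$, where

$$L=\sum_{i=1}^m\ln\frac{1}{q(f_w(z_i)\mid t_i)}.$$

As $L\ge0$, Lemma 3 gives $\mathbf{E}(L\mid S)\le2\,\mathbf{E}L\le3rm=24\epsilon m$.

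If $S$ occurs and all the guesses are right, then $h$ is accurate. So, by Jensen's inequality,

$$\mathbf{Pr}(h\text{ is accurate for }f_w)\ \ge\ \mathbf{Pr}(S)\,\mathbf{E}(e^{-L}\mid S)\ \ge\ \tfrac12\,e^{-\mathbf{E}(L\mid S)}\ \ge\ \tfrac12\,e^{-24\epsilon m}.\qquad\square$$

### 3.2 The $(1/\epsilon)\log(1/\delta)$ term

This part is the standard argument of [BEHW89], also used in [Lon95]. We take three targets instead of two so that the bound remains useful at $\delta=1/2$.

**Lemma 5** $\ \delta\ \ge\ \frac23\,e^{-8\epsilon m}$.

**Proof:** For $j=0,1,2$, let $v_j=(\cos2\pi j\epsilon,\ \sin2\pi j\epsilon,\ 0,\ldots,0)$. By (3), the three halfspaces $f_{v_j}$ are pairwise at distance at least $2\epsilon$, so no hypothesis is accurate for two of them.

Since $v_1$ is a positive multiple of $v_0+v_2$, all three agree wherever $f_{v_0}$ and $f_{v_2}$ do. By (3), they therefore label the whole sample identically with probability $(1-4\epsilon)^m$. When this happens, $A$ fails for at least two of them. Adding the three failure probabilities gives

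$$3\delta\ \ge\ 2(1-4\epsilon)^m\ \ge\ 2e^{-8\epsilon m},$$

where we used $1-a\ge e^{-2a}$ for $0\le a\le1/2$. □

**Proof of Theorem 1:** Lemma 5 says that $\ln(1/\delta)\le8\epsilon m+\ln(3/2)$. Since $\ln(3/2)\le\frac35\ln2\le\frac35\ln(1/\delta)$, we get

$$\ln2\le\ln(1/\delta)\le20\epsilon m.$$

Lemma 4 then gives

$$(d-1)\ln(4/\pi)\le24\epsilon m+\ln2\le44\epsilon m.$$

As $\ln(4/\pi)>0.24$ and $d\le2(d-1)$, it follows that $d\le367\epsilon m$. Hence $d+\ln(1/\delta)\le400\epsilon m$. □

Long remarks that his bound extends to distributions that are uniform up to a constant factor, and this proof does too. Suppose the density relative to $\mathrm{UBALL}_d$ lies in $[1/K,K]$, and $\epsilon\le1/(8K^2)$. Error below $\epsilon$ then implies $\rho<K\epsilon$, so we use both constructions with $K\epsilon$ in place of $\epsilon$. We obtain $z$ by multiplying $x$ by the length of an independent standard Gaussian vector. The change of distribution multiplies the expectation of the nonnegative quantity in Lemma 3, and the probability of disagreement on one example in Lemma 5, by at most $K$. So Theorem 1 holds with $400K^2$ in place of $400$.

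## 4 Acknowledgements

The theorem is due to Long [Lon95]. The lifting (4) appears in [HM24, Lemma 3]. The splitting of the logistic loss that opens the proof of Lemma 3 is also known: Hsu and Mazumdar use it for their upper bounds, and credit it to Kuchelmeister and van de Geer. The principle behind the guesses, that nearby halfspaces disagree mostly within a thin band, is familiar from margin-based active learning (see [BL13]).

## References

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36(4):929–965, 1989.

[BI91] G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2):377–389, 1991.

[BL13] M.F. Balcan and P.M. Long. Active and passive learning of linear separators under log-concave distributions. In *Conference on Learning Theory*, 2013. arXiv:1211.1082.

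[CGZ16] X. Chen, A. Guntuboyina, and Y. Zhang. On Bayes risk lower bounds. *Journal of Machine Learning Research*, 17, 2016. arXiv:1410.0503.

[Cov65] T.M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14:326–334, 1965.

[DW13] J.C. Duchi and M.J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

[EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, and L.G. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

[HM24] D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. In *Conference on Learning Theory*, 2024. arXiv:2307.04191.

[Lon95] P.M. Long. On the sample complexity of PAC learning halfspaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6(6):1556–1559, 1995.

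[PXC26] Z. Pan, Y. Xia, and C.S. Chan. When do rankings beat signs? Gradient direction recovery under even nuisance. arXiv:2611.26055, 2026.

[Val84] L.G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
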